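# Deep Convolutional Networks with Random Gaussian Filters: A Universal Embedding with Logarithmically Many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature extractor drawn before the data are seen should (i) distort the metric of its input in a predictable way, (ii) allow a stable recovery of the input, and (iii) do both for all inputs at once. We prove that deep convolutional ReLU networks with random Gaussian filters have these properties with very few channels. For signals with $n$ pixels and $p$ channels, a network of depth $L$ with full-size filters and $\mathrm{poly}(L/\delta)\,(p+\log n)$ channels per layer reproduces every distance of the infinitely wide network up to a factor $1\pm\delta$. No model is assumed for the data, and the hidden layers need not expand. We also show that order $L(p+\log n)$ channels are necessary. The proof uses a convolutional version of the Gaussian mean width. Combining tools from filtering and optimal transport, we show that this width remains small throughout the network.

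## I. Introduction

Convolutional networks owe much of their efficiency to weight sharing, and they extract useful features even when their filters are random [3]. In this work we ask what a deep random convolutional network does to the metric of its input.

Giryes, Sapiro and Bronstein [1] posed this question for fully connected networks. They described the effect of one Gaussian ReLU layer on a set of small Gaussian mean width (see [2] for a correction of a sign in their distance formula). To pass to the entire network, they argued that the width of the data hardly grows from layer to layer. They left convolutional filters to future work. We first survey what has been learned since.

The infinitely wide ReLU network is described by the kernel of Cho and Saul [4], and Daniely *et al.* [5] bounded the finite-width error for fixed inputs. Hand and Voroninski [6] obtained estimates that are uniform over the inputs of an expanding network. Cocola [7] and Buchanan *et al.* [8] proved uniform estimates without expansion. Matzberger and Prochno [9] showed that the optimal lower Lipschitz constant of the limiting network is asymptotic to $3\pi/(2L)$, and derived recovery bounds at finite width. The uniform results concern fully connected layers whose width exceeds the dimension of the data.

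For convolutional networks, Novak *et al.* [10] identified the limit of infinitely many channels, and Nachum *et al.* [11] studied the angle between two fixed inputs. Gilbert *et al.* [12] and Ma *et al.* [13] proved inversion results for one or two layers. Daniely and Mehalel [14] bounded the singular values of the linear layers.

In compressed sensing, Krahmer *et al.* [15] proved the restricted isometry property of a random convolution. Nonlinear statistics are harder. Dirksen *et al.* treated one-bit measurements of signals with sparsity below $\sqrt n$ [16], and general sets after adding random signs and a second convolution [17].

Two obstacles separate these results from a uniform theory of deep convolutional networks. The first is the lack of randomness. A layer with $m$ channels maps a given constant signal to zero with probability $2^{-m}$, whereas a net for all the signals has $e^{cnp}$ points. A union bound therefore requires $m\gtrsim np$. The second obstacle is depth. A one-layer estimate that loses a constant factor leads, when iterated, to a number of channels exponential in $L$.

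### A. Contributions

We overcome both obstacles. Our main result, Theorem 5, states that if

$$m\ge C\,(L/\delta)^{C_0}\,(p+\log n),$$

then one draw of the network realizes the infinite-width metric, with relative error $\delta$, on the whole signal space. In particular, the network is injective and has bi-Lipschitz distortion $O(L)$. The dependence on $p$ and $n$ is optimal, and a polynomial factor in $L$ is unavoidable. To our knowledge, no earlier uniform guarantee is both polynomial in the depth and sublinear in the number of pixels.

Section II defines the convolutional mean width and proves that a layer behaves as if it were independent of its input, as long as the input comes from a set of small width. Section III deduces the distortion caused by one layer. Section IV treats the entire network, and Section V gives the lower bound. The longer proofs are in the appendices.

Several ingredients are borrowed. Controlling an adaptive choice by its mutual information is an idea of Russo and Zou [18], and we convert information into distance by Talagrand's inequality [19]. Observing a vector through a Gaussian channel is the device of stochastic localization [22]. Here it replaces Sudakov's minoration, whose links with information theory are studied in [25]. Resampling a Gaussian matrix along a known direction is the conditioning technique of [23]. The stability of fully connected networks under perturbations of their hidden layers was used in [24].

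We consider circular convolutions whose filters are as large as the signal, the model of [15]–[17], without biases or pooling. The exponent $C_0$ given by our proof is very large, of order $10^5$. The result thus determines the type of growth and is not a practical channel count.

## II. Stable Embedding of a Single Layer

Let $\Gamma$ be an abelian group with $n\ge2$ elements, such as a periodic pixel grid. A signal with $k$ channels is an element of $\mathbb R^{\Gamma\times k}$, with the Euclidean norm. Put $N=nm$. A *random layer* with $k$ input and $m$ output channels is

$$(Mx)(t,c)=\frac1{\sqrt N}\sum_{s\in\Gamma}\sum_{c'=1}^k g(s,c,c')\,x(t-s,c'),$$

where the $g(s,c,c')$ are i.i.d. standard normal. We call the layer *thin* if $k=1$. Otherwise we take $k=m$, padding the input with zero channels if necessary.

We write $\mathbb B_k$ for the unit ball of $k$-channel signals, $\mathbb B=\mathbb B_m$, and $\Pi x=x/\max(1,\|x\|)$. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $m\ge\max(3,p+\log n)$, and

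$$\epsilon_0=\sqrt{(p+\log n)/m},\qquad \epsilon_1=\sqrt{(\log n)/m}.$$

Maximizers are chosen measurably, up to an arbitrarily small error that we suppress.

Let $\Xi$ contain one character of $\Gamma$ from each conjugate pair. For $\chi\in\Xi$, let $x_\chi$ be the vector of unitary Fourier coefficients of the channels of $x$, multiplied by $\sqrt2$ if $\chi$ is not real. Then

$$\|x\|^2=\sum_{\chi\in\Xi}|x_\chi|^2,\qquad (Mx)_\chi=M_\chi x_\chi .$$

The matrices $\sqrt m M_\chi$ are independent and have i.i.d. standard Gaussian entries, real or complex according to $\chi$. In particular, the transpose of a square random layer is again a random layer.

The usual bound on the norm of a Gaussian matrix, with a union bound over $\chi$, gives $\mathbb P(\|M\|>t)\le e^{-cmt^2}$ for $t\ge C$. Hence, for any random $v$ with $\|v\|\le C$, however it depends on $M$,

$$\mathbb E\|M\|^2\le C,\qquad \mathbb E\|Mv\|^2\le C\,\mathbb E\|v\|^2+C/m. \tag{1}$$

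We define the *convolutional mean width* of a set $K$ of $m$-channel signals by

$$\omega(K)=\mathbb E\sup_{x\in K}\|A^Tx\|,$$

where $A$ is a thin layer. It measures the largest response of one random filter to the set. For a single pixel and a symmetric set, it is proportional to the Gaussian mean width of [1] divided by $\sqrt m$.

The width is subadditive under sums and unions, is unchanged by taking the closed convex hull, and does not increase under $\Pi$. Gaussian concentration and a union bound over $\chi$ give

$$\omega(\mathbb B_k)\le C\sqrt{(k+\log n)/m}. \tag{2}$$

So the entire input ball has width at most $C\epsilon_0$, although its dimension is $np$.

The next two theorems share the following setting. $M$ is a random layer, and $Z$ is a random variable independent of $M$. The set $K\subset2\mathbb B$ may depend on $Z$, and $\mathbb E\,\omega(K)\le\epsilon$ for some $\epsilon\ge\epsilon_1$. By (2) we may assume $\epsilon\le C$. Random points are allowed to depend on $M$ and $Z$ in any way.

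**Theorem 1.** *Let $x^1,\dots,x^q$, $q\le4$, be random points of $K$. Let $i$ be uniform among the $N$ output entries and let $g$ be a standard Gaussian signal, both independent of everything else. Then the laws of*

$$z=\sqrt N\,\big((Mx^\alpha)_i\big)_{\alpha\le q}\qquad\text{and}\qquad z^\circ=\big(\langle g,x^\alpha\rangle\big)_{\alpha\le q}$$

*can be coupled so that $\mathbb E|z-z^\circ|^2\le C\epsilon$.*

For a signal $x$, let $x^\flat$ be the one-channel signal with $x^\flat_\chi=|x_\chi|$. Note that $\|x^\flat\|=\|x\|$.

**Theorem 2.** *Let $x\in K$ and $v\in2\mathbb B$ be random points. On an extension of the probability space there are a random layer $\bar M$, thin layers $G$ and $G^\circ$, and a random $b\in2\mathbb B_1$ such that*

$$\mathbb E\|Mx-Gx^\flat\|^2\le C\epsilon,\qquad \mathbb E\|Mv-\bar Mv-(G-G^\circ)b\|^2\le C\epsilon .$$

*The variables $\bar M$, $G$ and $Z$ are independent. The layer $G^\circ$ is independent of the collection formed by $b$ and all the original variables.*

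Both theorems are proved in Appendix A. The first estimate of Theorem 2 replaces $m$ input channels by one, and so erases the history of the input. The second separates the randomness that determines the signs of $Mx$ from the randomness that acts on another vector $v$. No width assumption is made on $v$.

## III. Distance and Angle Distortion

Let $f(t)=\sqrt2\max(t,0)$, applied entrywise. Let $D_u$ be the diagonal matrix with entries $\mathbf 1\{(Mu)_i>0\}$, so that $f(Mu)=\sqrt2D_uMu$. Define

$$Q(u,u';v,v')=\mathbb E\big[\mathbf 1\{\langle g,u\rangle>0,\ \langle g,u'\rangle>0\}\,\langle g,v\rangle\langle g,v'\rangle\big],$$

$$\Delta(M,K)=\sup\big|\langle D_uMv,D_{u'}Mv'\rangle-Q(u,u';v,v')\big| .$$

The supremum is over $u,u',v,v'\in K$ with $\|u\|,\|u'\|\ge1/2$. Smallness of $\Delta$ is a form of the weight distribution condition of [6], [7]. By symmetry,

$$Q(u,u;v,v)=\tfrac12\|v\|^2,\qquad Q(u,u;v,v')=0\ \text{ if } v'\perp u,v. \tag{3}$$

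**Theorem 3.** *If $K\subset2\mathbb B$ is deterministic and $\max(\omega(K),\epsilon_1)\le\epsilon$, then $\mathbb E\,\Delta(M,K)\le C\epsilon^{1/6}$.*

*Proof:* We may add $0$ to $K$. Both one-sided suprema are then nonnegative, and it suffices to bound each of them. Apply Theorem 1 to a maximizing quadruple. The expected supremum is $|\mathbb E\phi(z)-\mathbb E\phi(z^\circ)|$, where $\phi(z)=\mathbf 1\{z_1>0,z_2>0\}z_3z_4$.

The densities of $z_1^\circ$ and $z_2^\circ$ are bounded by $1$. Let $\mathcal E$ be the event that $z$ and $z^\circ$ disagree in one of the first two signs. For every $s>0$ we have $\mathbb P(\mathcal E)\le C(s+\epsilon/s^2)$, so $\mathbb P(\mathcal E)\le C\epsilon^{1/3}$. Finally,

$$|\phi(z)-\phi(z^\circ)|\le|z_3z_4-z_3^\circ z_4^\circ|+|z_3^\circ z_4^\circ|\mathbf 1_{\mathcal E},$$

and the Cauchy–Schwarz inequality completes the proof. $\square$

We will need the following special case. For independent thin layers $G$ and $A$, let $D^G_b$ have diagonal entries $\mathbf 1\{(Gb)_i>0\}$, and set

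$$P(G)=\{\Pi f(Gb):b\in\mathbb B_1\},\qquad Y(G,A)=\{\Pi(\sqrt2D_b^GAa):\|a\|=\|b\|=1\}.$$

**Corollary 4.** *With suprema over unit one-channel signals $a,b,b'$, each of the following has expectation at most $C\epsilon_1^{1/6}$:*

$$\sup\big|\|f(Gb)\|^2-1\big|,\qquad \sup\big|2\|D_b^GAa\|^2-1\big|,\qquad \sup|\langle D_b^GAa,Gb'\rangle|,$$

$$\omega(P(G)),\qquad \omega(Y(G,A)).$$

*Proof:* Let $A'$ be a third independent thin layer. Regard $G,A,A'$ as the restrictions of one layer to its first three input channels, and apply Theorem 3 to $\mathbb B_3$. By (2) and (3), this bounds the three suprema, and also $\sup|\langle D_b^GAa,A'b'\rangle|$. The third supremum controls $\omega(P(G))$, and the additional one controls $\omega(Y(G,A))$. $\square$

We now describe the limiting metric. If $\theta=\angle(u,u')$, then $2Q(u,u';u,u')=\|u\|\|u'\|\kappa(\cos\theta)$, where [4]

$$\kappa(\cos\theta)=\cos\theta+\psi(\theta),\qquad \psi(\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi}.$$

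Since $\kappa'(\cos\theta)=1-\theta/\pi$, the map $\kappa$ is increasing and 1-Lipschitz. The kernel and the metric of the infinitely wide network of depth $\ell$ are

$$k_\ell(x,y)=\|x\|\|y\|\,\kappa^{\circ\ell}(\cos\angle(x,y)),\qquad d_\ell(x,y)^2=\|x\|^2+\|y\|^2-2k_\ell(x,y).$$

For $\ell\ge1$ they satisfy

$$\max\Big\{\frac1{9\ell^2},\ 1-\frac{\ell\,\angle(x,y)}{\pi}\Big\}\|x-y\|^2\le d_\ell(x,y)^2\le\|x-y\|^2. \tag{4}$$

To see this, let $\theta=\angle(x,y)$ and $s_\ell=1-\kappa^{\circ\ell}(\cos\theta)$, so that $d_\ell^2=(\|x\|-\|y\|)^2+2\|x\|\|y\|s_\ell$. We have

$$0\le\psi(\theta)=\frac1\pi\int_0^\theta t\sin t\,dt\le\frac\theta\pi(1-\cos\theta).$$

The angles therefore decrease, and $(1-\ell\theta/\pi)s_0\le s_\ell\le s_0$. Since $\theta/\pi\le\sqrt{s_0/2}$, we get $s_\ell\ge s_0/2$ whenever $s_0\le1/(2\ell^2)$. Monotonicity of $\kappa$ then gives $s_\ell\ge s_0/(8\ell^2)$ for all $s_0\le2$.

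## IV. Embedding of the Entire Network

Let $M_1,\dots,M_L$ be independent random layers with $m$ output channels. Define $h_0(x)=x$ and $h_\ell(x)=f(M_\ell h_{\ell-1}(x))$.

**Theorem 5.** *There are absolute constants $C,C_0$ such that the following holds for all $L,p\ge1$, $n\ge2$ and $0<\delta\le1/2$. If*

$$m\ge C\,(L/\delta)^{C_0}(p+\log n),$$

*then with probability at least $1-\delta$, for all $x,y\in\mathbb R^{\Gamma\times p}$ and all $\ell\le L$,*

$$|\langle h_\ell(x),h_\ell(y)\rangle-k_\ell(x,y)|\le\delta\|x\|\|y\|, \tag{5}$$

$$(1-\delta)\,d_\ell(x,y)\le\|h_\ell(x)-h_\ell(y)\|\le(1+\delta)\,d_\ell(x,y). \tag{6}$$

*On the same event, $\omega(h_\ell(\mathbb B_p))\le\delta$ for all $\ell\le L$.*

In view of Theorem 3, the task is to keep the widths small. This rests on two results. The first says that the linearized layer does not multiply the width of any set.

**Theorem 6.** *Let $K,T\subset2\mathbb B$ be deterministic, with $\max(\omega(K),\epsilon_1)\le\epsilon$. Then*

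$$\mathbb E\,\omega\big(\{\sqrt2D_uMv:\ u\in K,\ \|u\|\ge\tfrac12,\ v\in T\}\big)\le\omega(T)+C\epsilon^{1/12}.$$

The coefficient of $\omega(T)$ is exactly one, and the error depends only on the set $K$ that determines the signs. Taking $T=K$ gives only the recursion $\epsilon\mapsto\epsilon+C\epsilon^{1/12}$, which is useless after a few layers. We apply the theorem instead to a set $T$ of perturbations that is much wider than $K$.

The second result says that every trajectory has an approximate counterpart whose complexity does not accumulate with depth.

**Theorem 7.** *Let $A$ be a thin layer independent of $M_1,\dots,M_\ell$, and let $x\in\mathbb B_p$ be a random point that may depend on all of them. On an extension of the probability space there are random points $u_0=x$ and $u_1,\dots,u_\ell\in\mathbb B$ such that*

$$\mathbb E\|u_j-f(M_ju_{j-1})\|^2\le C\epsilon_0^{1/6}\quad(1\le j\le\ell),\qquad \mathbb E\|A^Tu_\ell\|\le C\epsilon_0^{1/6}.$$

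*The constant does not depend on $j$ or $\ell$.*

The two results close an induction. If the feature sets of the earlier layers have small width, Theorems 3 and 6 show that small errors in these layers are amplified only polynomially. The approximate trajectory of Theorem 7 then stays near the true one, so the next feature set also has small width. Theorems 6 and 7 are proved in Appendix B, and the induction is carried out in Appendix C. We turn to the consequences for recovery and classification.

**Corollary 8.** *On the event of Theorem 5:*

1. *If $h_L(x)$ and $h_L(x')$ are both within distance $\nu$ of an observation, then $\|x-x'\|\le12L\nu$.*
2. *Let $X_+,X_-\subset\mathbb B_p$ be any two classes whose convex hulls in the feature space of $k_L$ are at distance $\gamma>2\sqrt\delta$. Then the convex hulls of $h_L(X_+)$ and $h_L(X_-)$ are at distance at least $\sqrt{\gamma^2-4\delta}$.*

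*Proof:* The first claim follows from (4) and (6). For the second, the squared distance between two convex combinations is a quadratic form in the kernel, with a coefficient vector of $\ell_1$-norm at most $2$. Now apply (5). $\square$

By (6) and [9, Theorem A], the factor $L$ in the first claim has the optimal order. In the second claim, the classes may be infinite and may be chosen after the filters are drawn.

## V. Number of Channels

We now show that the depth must multiply $p+\log n$.

**Theorem 9.** *If (6) holds for all $x,y$, with $\ell=L$ and $\delta=1/10$, with probability at least $2/3$, then $m\ge cL(p+\log n)$.*

*Proof:* Let $x_0\neq0$ be constant on $\Gamma$. Its features are constant as well, and they depend only on the blocks $M_{\ell,\chi}$ of the trivial character. Success implies $h_L(x_0)\ne0$. We can therefore fix these blocks so that no pre-activation of $x_0$ vanishes and the conditional probability of success is at least $2/3$.

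Near $x_0$ the network is linear, with Fourier blocks

$$J_\chi=(\sqrt2P_LM_{L,\chi})\cdots(\sqrt2P_1M_{1,\chi}),$$

restricted to the $p$ input channels. Here $P_\ell$ projects onto the $m_\ell\le m$ active channels. By (4), success forces all singular values of every $J_\chi$ into $[0.9,1.1]$. In particular, $m_\ell\ge p$.

At least $(n-1)/3$ nontrivial elements of $\Xi$ are of the same type, real or complex. Their blocks are i.i.d. For one of them, let $e^X$ be the squared norm of its first column, and let $e^{X'}$ be the squared distance of its last column from the span of the others. On success, $X$ and $X'$ lie in $I=[\log0.81,\log1.21]$, an interval of length less than $1/2$.

By rotation invariance, up to a common additive constant, $X$ and $X'$ are distributed as sums of logarithms of $L$ independent gamma variables. The shapes are $\lambda m_\ell$ and $\lambda(m_\ell-p+1)$ respectively, where $\lambda=1/2$ in the real case and $\lambda=1$ in the complex case.

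By the beta–gamma identity, the two laws can be coupled so that

$$\mathbb E\,e^{X'-X}=\prod_\ell\Big(1-\frac{p-1}{m_\ell}\Big)\le e^{-L(p-1)/m}.$$

In any coupling, both variables lie in $I$ with probability at least $1/3$. Hence the left side is at least $e^{-1/2}/3$, and $L(p-1)\le2m$.

Next, let $r=\mathbb P(X\notin I)$. Independence over $\chi$ gives $r\le\min\{1/3,\,2/(n-1)\}$. Multiply each gamma variable in $X$ by $e^{1/L}$. The relative entropy of the new joint law with respect to the old one is

$$\sum_\ell\lambda m_\ell\,(e^{1/L}-1-1/L)\le m/L.$$

This operation shifts $X$ by $1$, so that $X\notin I$ with probability at least $2/3$. By data processing,

$$\frac mL\ge\frac23\log\frac{2}{3r}+\frac13\log\frac1{3(1-r)}\ge c\log n.$$

The two bounds together prove the theorem. $\square$

## VI. Discussion and Conclusion

We have shown that a random convolutional network, with a number of channels logarithmic in the signal size and polynomial in the depth, has the same metric as an infinitely wide fully connected network. The low-dimensionality assumed in [1] is supplied here by the architecture. Each frequency of the input carries only $p$ coefficients, and naming a frequency costs $\log n$. Although the ReLU mixes all the frequencies, the convolutional mean width stays small through the whole network.

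Several questions remain open. The true exponent of $L$ lies between $1$ and $C_0$. Filters of small support, with a logarithmic dependence on their size, are not covered, because their Fourier blocks are dependent. Pooling and non-Gaussian filters also require further ideas.

## Appendix A. Proof of Theorems 1 and 2

We use three known facts. Entropy and mutual information are denoted by $H$ and $I$.

**Proposition 10** (Gaussian channel [20], [21]). *Let $X$ be a bounded random vector, and let $Y(t)=tX+B(t)$ for an independent standard Brownian motion $B$. Put $\mu(t)=\mathbb E[X\mid Y(s),\,s\le t]$. Then $Y(t)-\int_0^t\mu(s)\,ds$ is a standard Brownian motion in the filtration of $Y$, and*

$$I(X;Y|_{[0,t]})=\frac12\int_0^t\mathbb E|X-\mu(s)|^2ds.$$

**Proposition 11** (Talagrand [19]). *If the law of $U$ has relative entropy $r<\infty$ with respect to the standard Gaussian law, then the successive conditional quantile transforms of its real coordinates produce a standard Gaussian vector $U'$ with $\mathbb E|U-U'|^2\le2r$.*

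This is the one-dimensional inequality combined with the chain rule. By scaling, it also holds for complex Gaussian vectors.

**Proposition 12.** *Let $(\mathcal F_j)$ be a finite filtration. Suppose that $\xi_j$ is $\mathcal F_{j+1}$-measurable and is $\mathcal N(0,\Sigma_j)$ given $\mathcal F_j$. If $\Sigma=\sum_j\Sigma_j$ is bounded and $\mathcal F_0$-measurable, then $\sum_j\xi_j$ is $\mathcal N(0,\Sigma)$ given $\mathcal F_0$.*

*Proof:* For every vector $a$, the partial products of $\exp(\mathrm i\langle a,\xi_j\rangle+\frac12a^T\Sigma_ja)$ form a bounded martingale with conditional mean one. This identifies the conditional characteristic function of the sum. $\square$

*Proof of Theorems 1 and 2:* We give one construction for $x^1,\dots,x^q\in K$ and $v\in2\mathbb B$. For Theorem 1 take $v=0$, and for Theorem 2 take $q=1$. The idea is to reveal the inputs gradually, starting from their largest frequencies.

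**Frequency bands.** Let $w_\chi^2=\sum_\alpha|x_\chi^\alpha|^2+|v_\chi|^2$, so that $\sum_\chi w_\chi^2\le20$. Put $\beta_j=5\cdot2^{-j}$, and fix $J$ with $n\beta_J^2\le1$. Partition $\Xi$ into the random sets

$$S_j=\{\chi:\beta_{j+1}<w_\chi\le\beta_j\}\quad(0\le j<J),\qquad S_J=\{\chi:w_\chi\le\beta_J\}.$$

Since $\sum_{S\subset\Xi}n^{-|S|}\le e$, we have $H(S_j)\le1+\mathbb E|S_j|\log n$. Therefore

$$\sum_j\beta_j^2|S_j|\le81,\qquad \sum_j\beta_j^2H(S_j)\le C\log n. \tag{7}$$

**A noisy description of the inputs.** Regard $X_j=(x_\chi^\alpha)_{\alpha\le q,\chi\in S_j}$ as a real vector. For $j=0,\dots,J$ in turn, observe $S_j$ and then the path

$$Y_j(t)=tX_j+B_j(t),\qquad 0\le t\le t_j:=m/\beta_j^2,$$

where $B_j$ is a fresh Brownian motion. Let $\mathcal Y_j=\sigma(Z,S_0,Y_0,\dots,Y_{j-1},S_j)$. Let $\mu_j(t)$ be the conditional mean of $X_j$ given $\mathcal Y_j$ and $Y_j|_{[0,t]}$. Proposition 10, applied conditionally on $\mathcal Y_j$, gives

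$$I_j:=I(X_j;Y_j\mid\mathcal Y_j)=\frac12\int_0^{t_j}\mathbb E|X_j-\mu_j(t)|^2dt. \tag{8}$$

It also shows that $\gamma_j=t_j^{-1/2}\big(Y_j(t_j)-\int_0^{t_j}\mu_j\big)$ is standard Gaussian given $\mathcal Y_j$. Moreover,

$$\sqrt{t_j}\;\mathbb E\langle\gamma_j,X_j\rangle=\int_0^{t_j}\mathbb E\langle X_j-\mu_j(t),X_j\rangle\,dt=2I_j .$$

The bands partition $\Xi$. By Proposition 12, the $\gamma_j$ therefore assemble into a standard real Gaussian vector $(\gamma_\chi^\alpha)$ that is independent of $Z$, and hence of $K$. The Cauchy–Schwarz inequality, (7) and the definition of the width give

$$\sum_j\beta_j^2I_j=\frac{\sqrt m}2\,\mathbb E\sum_j\beta_j\langle\gamma_j,X_j\rangle\le\frac{9\sqrt m}2\sum_{\alpha}\mathbb E\sup_{x\in K}\Big(\sum_\chi|(\gamma_\chi^\alpha)^*x_\chi|^2\Big)^{1/2}\le Cm\epsilon. \tag{9}$$

Let $\tilde x^1,\dots,\tilde x^q$ be the signals whose coefficients on $S_j$ are $\mu_j(t_j)$. Then $|\tilde x^\alpha_\chi|\le\beta_j$ on $S_j$, so $\|\tilde x^\alpha\|\le9$. The integrand in (8) is nonincreasing, and thus

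$$\sum_\alpha\mathbb E\|x^\alpha-\tilde x^\alpha\|^2\le\sum_j\frac{2I_j}{t_j}\le C\epsilon. \tag{10}$$

Let $\tilde\Sigma$ be the Gram matrix of the $\tilde x^\alpha$. Round its entries to multiples of $1/m$ and add $q/m$ times the identity. The resulting matrix $\Sigma$ satisfies $0\preceq\Sigma-\tilde\Sigma\preceq(8/m)\mathrm{Id}$ and $H(\Sigma)\le C\log m$.

**Correcting the filters.** Put

$$R_j=(\Sigma,S_0,Y_0,\dots,S_j,Y_j),\qquad U_j=(\sqrt mM_\chi)_{\chi\in S_j},\qquad \mathcal F_j=\sigma(Z,R_j,U_0,\dots,U_{j-1}).$$

Let $r_j$ be the expected relative entropy of the law of $U_j$ given $\mathcal F_j$, with respect to the standard Gaussian law on that band. We claim that for every $j$,

$$\sum_{k\le j}r_k\le I(M;R_j\mid Z)\le H(\Sigma)+\sum_{k\le j}\big(H(S_k)+I_k\big). \tag{11}$$

For the first inequality, convexity shows that replacing $R_k$ by $R_j$ in the conditioning can only increase $r_k$. By the chain rule, the increased terms add up to the expected relative entropy of $(U_0,\dots,U_j)$ given $(Z,R_j)$. This is at most the same quantity for all of $M$, which equals $I(M;R_j\mid Z)$ because $M$ is independent of $Z$.

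The second inequality is the chain rule for mutual information, with $\Sigma$ revealed last. Here we use that $Y_k$ is independent of $M$ given $\mathcal Y_k$ and $X_k$.

The weights $\beta_j^2$ decrease. Summation by parts in (11), together with (7) and (9), yields

$$\sum_j\beta_j^2r_j\le C(\log m+\log n+m\epsilon)\le Cm\epsilon,$$

where the last step uses $\epsilon\ge\epsilon_1$.

Apply Proposition 11 to $U_j$ conditionally on $\mathcal F_j$. We obtain $U_j'$, determined by $\mathcal F_j$ and $U_j$, which is standard Gaussian given $\mathcal F_j$ and satisfies $\mathbb E|U_j-U_j'|^2\le2r_j$. Let $M'$ be the convolution with blocks $U_j'/\sqrt m$. If a random signal $y$ has $|y_\chi|\le\beta_j$ on each $S_j$, then

$$\mathbb E\|(M-M')y\|^2\le\frac2m\sum_j\beta_j^2r_j\le C\epsilon.$$

This applies to $v$ and to each $\tilde x^\alpha$. With (1) and (10), we obtain

$$\mathbb E\|Mx^\alpha-M'\tilde x^\alpha\|^2\le C\epsilon,\qquad \mathbb E\|Mv-M'v\|^2\le C\epsilon. \tag{12}$$

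**Conclusion for Theorem 1.** Fix an entry $i$, and split $z'=\sqrt N((M'\tilde x^\alpha)_i)_\alpha$ according to the bands. Given $\mathcal F_j$, the $j$-th term is centered Gaussian. Its covariance is the Gram matrix of the restrictions of the $\tilde x^\alpha$ to $S_j$. These covariances add up to $\tilde\Sigma$.

Add a last term $\zeta=(\Sigma-\tilde\Sigma)^{1/2}\gamma'$, where $\gamma'$ is a fresh standard Gaussian vector. Since $\Sigma$ is $\mathcal F_0$-measurable, Proposition 12 shows that $z'+\zeta$ is $\mathcal N(0,\Sigma)$ given $\Sigma$. It therefore has the same law as $(\langle g,\tilde x^\alpha\rangle)_\alpha+\zeta$.

By (10), the latter vector is within $C\epsilon$ of $z^\circ$ in mean square. For uniform $i$, (12) shows that $z'+\zeta$ is within $C\epsilon$ of $z$ in mean square. Gluing the two couplings proves Theorem 1.

**Conclusion for Theorem 2.** Let $e_\chi=\tilde x_\chi/|\tilde x_\chi|$, or a fixed unit vector if $\tilde x_\chi=0$. Draw a thin layer $G^\circ$ independently of everything so far, and set

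$$G_\chi=M'_\chi e_\chi,\qquad \bar M_\chi=M'_\chi(\mathrm{Id}-e_\chi e_\chi^*)+G^\circ_\chi e_\chi^*,\qquad b_\chi=e_\chi^*v_\chi .$$

On $S_j$, the vectors $e_\chi$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$ and the blocks of $G^\circ$ on the earlier bands, the blocks $\sqrt mG_\chi$ and $\sqrt m\bar M_\chi$, $\chi\in S_j$, are thus independent and standard Gaussian. By Proposition 12, $G$ and $\bar M$ are independent layers, jointly independent of $Z$.

Finally, $M'\tilde x=G\tilde x^\flat$, $M'v=\bar Mv+(G-G^\circ)b$ and $\|x^\flat-\tilde x^\flat\|\le\|x-\tilde x\|$. The two estimates follow from (1), (10) and (12). $\square$

## Appendix B. Proof of Theorems 6 and 7

*Proof of Theorem 6:* Let $A$ be a thin layer independent of $M$. The quantity to be bounded is $\mathbb E\langle y,Mv\rangle$, where $y=\sqrt2D_uAa$. Here $u$, $v$ and the unit one-channel signal $a$ are maximizers that depend on $(M,A)$.

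**Separating the signs from the linear map.** Apply Theorem 2 to $u$ and $v$, with $Z=A$. Since $G^\circ$ is centered and independent of $(y,b)$,

$$\mathbb E\langle y,Mv\rangle\le\mathbb E\langle y,\bar Mv+Gb\rangle+C\epsilon^{1/2}. \tag{13}$$

Let $y'=\sqrt2D^G_{u^\flat}Aa$. For a uniform entry $i$, let $\mathcal E$ be the event that $D_u$ and $D^G_{u^\flat}$ differ at $i$. Theorem 1 and $\|u\|\ge1/2$ give

$$\mathbb P\big(\sqrt N|(Mu)_i|\le s\big)\le C(s+\epsilon/s^2).$$

Together with $\mathbb E\|Mu-Gu^\flat\|^2\le C\epsilon$, this yields $\mathbb P(\mathcal E)\le C\epsilon^{1/3}$.

By Theorem 1 for the set $\mathbb B_1$, the variable $\sqrt N(Aa)_i$ is within $C\epsilon$ of a standard normal variable in mean square. Hence

$$\mathbb E\|y-y'\|^2=2\,\mathbb E\big[N(Aa)_i^2\mathbf 1_{\mathcal E}\big]\le C\epsilon+C\,\mathbb P(\mathcal E)^{1/2}\le C\epsilon^{1/6}.$$

Put $y''=\Pi y'$, which belongs to $Y(G,A)$. By Corollary 4, both $\mathbb E|\langle y',Gb\rangle|$ and $\mathbb E\|y'-y''\|^2$ are at most $C\epsilon^{1/6}$. Using (1) and the Cauchy–Schwarz inequality in (13), we get

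$$\mathbb E\langle y,Mv\rangle\le\mathbb E\langle\bar M^Ty'',v\rangle+C\epsilon^{1/12}. \tag{14}$$

**Passing backward through the layer.** The random layer $\bar M^T$ is independent of $(G,A)$, and $\mathbb E\,\omega(Y(G,A))\le C\epsilon^{1/6}$. Apply Theorem 2 again, now to $\bar M^T$ and the point $y''$, with $Z=(G,A)$. It provides a thin layer $A'$ with

$$\mathbb E\|\bar M^Ty''-A'(y'')^\flat\|^2\le C\epsilon^{1/6}.$$

Since $\|(y'')^\flat\|\le1$ and $T$ is deterministic,

$$\mathbb E\langle\bar M^Ty'',v\rangle\le\mathbb E\sup_{v\in T}\|A'^Tv\|+C\epsilon^{1/12}=\omega(T)+C\epsilon^{1/12}.$$

Substituting this in (14) completes the proof. $\square$

*Proof of Theorem 7:* Let $Z_j=(M_{j+1},\dots,M_\ell,A)$. We construct, for each $j\ge1$, a thin layer $G_j$ independent of $Z_j$ and a point $u_j\in P(G_j)$.

At step $j$, apply Theorem 2 to $M_j$ and $u_{j-1}$. For $j=1$, use $K=\mathbb B_p$ and $Z=Z_1$. For $j>1$, use $K=P(G_{j-1})$ and $Z=(G_{j-1},Z_j)$, which is independent of $M_j$ by induction. In both cases $\mathbb E\,\omega(K)\le C\epsilon_0^{1/6}$, by (2) or Corollary 4. This bound depends only on the law of a thin layer, so it is the same at every step.

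We obtain $G_j$, independent of $Z_j$, with $\mathbb E\|M_ju_{j-1}-G_ju_{j-1}^\flat\|^2\le C\epsilon_0^{1/6}$. Set $u_j=\Pi f(G_ju_{j-1}^\flat)$. Then

$$\|u_j-f(M_ju_{j-1})\|\le\big(\|f(G_ju_{j-1}^\flat)\|-1\big)_++\sqrt2\,\|M_ju_{j-1}-G_ju_{j-1}^\flat\|,$$

and Corollary 4 bounds the mean square of the first term. Finally, $G_\ell$ is independent of $A$, so $\mathbb E\|A^Tu_\ell\|\le\mathbb E\,\omega(P(G_\ell))\le C\epsilon_0^{1/6}$. $\square$

## Appendix C. Proof of Theorem 5

Let $\tau=(c_1\delta/L^3)^5$, where $c_1$ is a sufficiently small absolute constant. Put

$$\epsilon_T=\tau^{18},\qquad \sigma=\tau^{21},\qquad \epsilon_K=\sigma^{12},\qquad \eta=\tau^2\epsilon_K .$$

For suitable $C$ and $C_0$, the assumption on $m$ gives $\epsilon_0\le\eta^{30}$.

Define thickened feature sets and sets of perturbations by

$$K_\ell=\operatorname{conv}h_\ell(\mathbb B_p)+\eta\mathbb B,\qquad T_0=\mathbb B_p,$$

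$$T_\ell=\overline{\operatorname{conv}}\big\{\sqrt2D_uM_\ell v:\ u\in K_{\ell-1},\ \|u\|\ge\tfrac12,\ v\in T_{\ell-1}\big\}+\sigma\mathbb B,$$

where $D_u$ refers to the layer $M_\ell$. Consider the events

$$\mathcal A_\ell=\{\Delta(M_j,K_{j-1}\cup T_{j-1})\le\tau\ \text{ for all }1\le j\le\ell\},$$

$$\mathcal G_\ell=\mathcal A_\ell\cap\{\omega(K_j)\le\epsilon_K,\ \omega(T_j)\le\epsilon_T\ \text{ for all }0\le j\le\ell\}.$$

Both are determined by $M_1,\dots,M_\ell$. By (2), $\mathcal G_0$ always holds. We will use the identity

$$f(Mu')-f(Mu)=\sqrt2\int_0^1D_{u+t(u'-u)}\,M(u'-u)\,dt. \tag{15}$$

**Stability on $\mathcal A_\ell$.** By (3) and induction on $j\le\ell$, every unit input satisfies $|\|h_j(x)\|^2-1|\le2j\tau$, and every element of $T_j$ has norm at most $1+j(\tau+\sigma)$. In particular, $K_j,T_j\subset2\mathbb B$.

Now let $u_0=x$ be a unit input, and suppose that $\|u_j-f(M_ju_{j-1})\|\le\eta\sigma/2$ for all $1\le j\le\ell$. We claim that

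$$u_j-h_j(x)\in\tfrac\eta2T_j\subset\eta\mathbb B\qquad(0\le j\le\ell). \tag{16}$$

This is clear for $j=0$. If it holds for $j-1$, the segment from $h_{j-1}(x)$ to $u_{j-1}$ lies in $K_{j-1}$, and its points have norm at least $1/2$. By (15), $f(M_ju_{j-1})-h_j(x)$ lies in $\eta/2$ times the convex hull in the definition of $T_j$. The new error lies in $\frac\eta2\sigma\mathbb B$, which proves (16).

**Bound for the deviations.** Condition on the first $\ell-1$ layers. Theorem 3 and Markov's inequality give

$$\mathbb P(\mathcal G_{\ell-1}\setminus\mathcal A_\ell)\le C\epsilon_T^{1/6}/\tau=C\tau^2. \tag{17}$$

**Bound for the width of $T_\ell$.** With the same conditioning, Theorem 6 gives

$$\mathbb E[\mathbf 1_{\mathcal G_{\ell-1}}\omega(T_\ell)]\le\mathbb E[\mathbf 1_{\mathcal G_{\ell-1}}\omega(T_{\ell-1})]+C\epsilon_K^{1/12}+C\sigma .$$

The events $\mathcal G_\ell$ decrease, so we may iterate. The left side is at most $C\epsilon_0+CL\sigma\le C\tau^{20}$. Hence

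$$\mathbb P(\mathcal G_{\ell-1},\ \omega(T_\ell)>\epsilon_T)\le C\tau^2. \tag{18}$$

**Bound for the width of $K_\ell$.** Let $A$ be an independent thin layer, and let the unit input $x$ maximize $\|A^Th_\ell(x)\|$. Take $u_0,\dots,u_\ell$ from Theorem 7, and let $\mathcal E$ be the event that one of the $\ell$ errors exceeds $\eta\sigma/2$. Since $\epsilon_0^{1/6}\le\eta^5$ and $L\eta\le\sigma^2$,

$$\mathbb P(\mathcal E)\le\frac{CL\epsilon_0^{1/6}}{\eta^2\sigma^2}\le C\eta^2.$$

On $\mathcal A_\ell$, (16) gives $\|h_\ell(x)-u_\ell\|\le\eta+3\cdot\mathbf 1_{\mathcal E}$. By the homogeneity of $h_\ell$,

$$\mathbb E[\mathbf 1_{\mathcal A_\ell}\,\omega(h_\ell(\mathbb B_p))]\le\mathbb E\|A^Tu_\ell\|+\mathbb E\big[\|A\|(\eta+3\cdot\mathbf 1_{\mathcal E})\big]\le C\eta .$$

Thickening by $\eta\mathbb B$ adds at most $C\eta$ to the width. Therefore

$$\mathbb P(\mathcal A_\ell,\ \omega(K_\ell)>\epsilon_K)\le C\eta/\epsilon_K=C\tau^2. \tag{19}$$

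Summing (17)–(19) over $\ell$ gives $\mathbb P(\mathcal G_L)\ge1-CL\tau^2\ge1-\delta$. From now on we work on $\mathcal G_L$, where $\omega(h_\ell(\mathbb B_p))\le\epsilon_K\le\delta$.

**Inner products.** Let $x,y$ be unit inputs, $u=h_{j-1}(x)$ and $u'=h_{j-1}(y)$. By the definition of $\Delta$,

$$\big|\langle h_j(x),h_j(y)\rangle-\|u\|\|u'\|\kappa(\cos\angle(u,u'))\big|\le2\tau .$$

The squared norms are close to one and change by at most $2\tau$ in each layer. So the cosine at layer $j$ is within $C\tau$ of $\kappa$ applied to the cosine at layer $j-1$. Since $\kappa$ is 1-Lipschitz and the network is positively homogeneous,

$$|\langle h_\ell(x),h_\ell(y)\rangle-k_\ell(x,y)|\le CL\tau\|x\|\|y\|\qquad\text{for all }x,y. \tag{20}$$

This proves (5).

**Distances.** By homogeneity and symmetry, assume that $1=\|x\|\ge\|y\|$ and $s=\|x-y\|>0$. If $s\ge\tau^{2/5}$, then (4) and (20) give

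$$\left|\frac{\|h_\ell(x)-h_\ell(y)\|^2}{d_\ell(x,y)^2}-1\right|\le CL^3\tau^{1/5}. \tag{21}$$

Suppose that $s<\tau^{2/5}$, and put $v_j=(h_j(x)-h_j(y))/s$. We show by induction that $v_j\in T_j$, which is clear for $j=0$. If $v_{j-1}\in T_{j-1}$, then $u=h_{j-1}(x)$ and $u'=h_{j-1}(y)$ are within $2s$ of each other. The segment between them lies in $K_{j-1}$, and its points have norm at least $1/2$. By (15),

$$v_j=\sqrt2\,\bar DM_jv_{j-1}\in T_j,$$

where $\bar D$ is the average of $D_w$ over the points $w$ of that segment.

Convexity and (3) give $\|v_j\|^2\le\|v_{j-1}\|^2+2\tau$. In the other direction, $\bar D\ge D_uD_{u'}$ entrywise, so

$$\|v_j\|^2\ge2Q(u,u';v_{j-1},v_{j-1})-2\tau\ge\|v_{j-1}\|^2-C\sqrt s-2\tau .$$

The last step uses the Cauchy–Schwarz inequality and the fact that $\langle g,u\rangle$ and $\langle g,u'\rangle$ have different signs with probability $\angle(u,u')/\pi\le Cs$.

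Thus $|\|v_\ell\|^2-1|\le CL\tau^{1/5}$. By (4), we also have $|d_\ell(x,y)^2/s^2-1|\le CLs$. So (21) holds in this case too. Its right side equals $Cc_1\delta\le\delta$, which proves (6). $\square$
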